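# When is Poisson covariate adjustment model-free? Exact rate exponents and a divergence law for arm-specific standardization in randomized trials

Claude

*Autonomous unpublished manuscript*

## Abstract

Regulatory guidance encourages covariate adjustment in randomized trials, and standardization with a canonical generalized linear model is widely regarded as robust to misspecification. The usual proofs assume bounded covariates or predictions that converge in mean square. We ask what happens for count outcomes without these assumptions.

We study Poisson working models fitted separately in each arm, under simple randomization, with a fixed list of candidate terms and all moments of the terms and the outcome finite. Terms may be selected by backward AIC or BIC, or by the Lasso with a polynomially vanishing penalty, and then refitted. An estimated arm mean is root-$n$ consistent if and only if the population score equations have a solution with square-integrable predictions. We find its exact polynomial rate exponent in every case. If one term is log-normal, has a positive residual association with the outcome in both arms, and the other terms are bounded, the estimated treatment effect is inconsistent. Under 1:1 allocation it diverges with limiting probability $2/(1+e^2)\approx0.24$, and the power of the Wald test against any fixed effect tends to $\tanh 1\approx0.76$. Cross-fitting increases the probability of divergence.

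A data-driven cap on the predictions restores asymptotic normality and consistent standard errors, with no tail condition beyond finite moments.

## 1 Introduction

Covariate adjustment in randomized trials owes much of its acceptance to a robustness property. Suppose a generalized linear model with canonical link is fitted in each arm and its predictions are averaged over all participants. The resulting standardization estimator targets the marginal treatment effect whether or not the model is correct (Tsiatis et al., 2008; Rosenblum and van der Laan, 2010). Van Lancker, Díaz and Vansteelandt (2024) use this property to automate the analysis. A pre-specified algorithm chooses from a list of terms, which may include interactions and powers, and the usual standard error remains valid after selection.

Their theorems assume that the predictions converge in mean square to some limit, right or wrong, and they regard this as a weak requirement. For count outcomes there is reason to examine it. The canonical model exponentiates its linear predictor, and a model fitted in one arm is evaluated at covariate values from the other. The most prognostic covariates, such as baseline counts and biomarkers, are often right-skewed.

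For which distributions, then, is automated Poisson standardization actually model-free, and what does it do for the others? The question matters because an adjusted analysis is expected to need little more than the assumptions of an unadjusted one (FDA, 2023).

**Contributions.** We assume simple randomization, a fixed list of terms, finite moments of all orders and mild nondegeneracy. The unadjusted estimator is therefore root-$n$ consistent throughout. Our results cover the full working model and the selection rules of Section 2.3.

1. We give a necessary and sufficient condition for root-$n$ consistency of each arm mean, and its exact rate exponent. This holds in any fixed dimension, without smoothness or regularity of the tails.
2. We deduce that root-$n$ consistency of the arm means holds for every outcome distribution exactly when the terms have an everywhere finite moment generating function.
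3. With one regularly skewed, positively associated term and otherwise bounded terms, we determine when the estimated effect is consistent. Log-normal terms make it inconsistent. The probability of divergence then depends only on the allocation ratio, and is larger under cross-fitting.
4. We construct a capped estimator that is asymptotically normal in all these cases. When the working models are correct, it equals the original estimator with probability tending to one.

**Organization.** Section 2 reviews earlier work and defines the estimator. Section 3 gives the rates, Section 4 treats skewed terms, and Section 5 introduces the cap. Section 6 discusses limitations. Formal assumptions and proofs are in Appendix A.

## 2 Background

### 2.1 Relation to Prior Literature

The existing guarantees for Poisson standardization rest on sufficient conditions. Rosenblum and van der Laan (2010) work with bounded variables. Guo and Basse (2023) require stability, meaning mean-square convergence of the predictions, and Cohen and Fogarty (2024) build their calibration on that framework. Bannick et al. (2023) also assume stability, and their Example 1 treats it as automatic for canonical models, including Poisson regression. Recent work concentrates on many covariates (Alene et al., 2026; Zhao et al., 2026); the theory of Zhao et al. assumes bounded covariates and a solution of the population score equations. Santos Silva and Winkelmann (2024) study the interpretation of misspecified exponential regressions. We know of no published necessary condition or exact rate for this estimator. Our examples violate the regularity conditions of the trial papers above, so they do not contradict their theorems.

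Several ingredients have precedents elsewhere. Likelihood equations can lack a solution in exponential families that are not steep (Barndorff-Nielsen, 1978). Heavy tails are known to obstruct exponential tilting (Owen, 2007; Fithian and Wager, 2015), and Schennach (2007) showed that misspecified empirical likelihood can lose its root-$n$ rate. Ben Arous et al. (2005) studied sums of random exponentials dominated by their largest terms. Our necessity proof is in the spirit of the link between generalization and stability in learning theory (Shalev-Shwartz et al., 2010). The cap resembles truncated importance sampling (Ionides, 2008).

### 2.2 Notation and Estimand

We observe $n$ independent copies of $(X,Z,Y)$. The outcome $Y$ is nonnegative. The treatment indicator $Z$ is independent of $X$, with $\pi_z=P(Z=z)$. The vector $X\in\mathbb R^d$ lists all candidate terms, including the intercept and any transformations. Neither $d$ nor the distribution changes with $n$.

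Write $E_z$ for expectation given $Z=z$, and $\mu_z=E_z(Y)$. The estimand is $\theta=\mu_1-\mu_0$. Let $A_z$ be the set of participants in arm $z$, and $\hat\pi_z=|A_z|/n$. Sample averages over a set $A$, over $A_z$ and over the whole trial are denoted by $\mathbb P_A$, $\mathbb P_z$ and $\mathbb P$.

### 2.3 Data-Adaptive Poisson Standardization

The Poisson loss on a sample $A$ is $L_A(\beta)=\mathbb P_A(e^{\beta'X}-Y\beta'X)$. For this loss, the procedure of Van Lancker et al. (2024) is as follows.

**Step 1a: Selection.** Choose terms using the data of arm $z$.

**Step 1b: Fitting.** Minimize $L_{A_z}$ over the intercept and the chosen terms. Call the result $\hat\beta_z$, and put $\hat h_z(x)=\exp(\hat\beta_z'x)$.

**Step 2: Averaging.** Set $\hat\mu_z=\mathbb P\hat h_z$ and $\hat\theta=\hat\mu_1-\hat\mu_0$.

The intercept enforces prediction unbiasedness,
$$\mathbb P_z\hat h_z=\mathbb P_zY. \tag{1}$$
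Hence $\hat\theta$ is the average of the values
$$\frac{Z_i}{\hat\pi_1}\{Y_i-\hat h_1(X_i)\}+\hat h_1(X_i)-\frac{1-Z_i}{\hat\pi_0}\{Y_i-\hat h_0(X_i)\}-\hat h_0(X_i). \tag{2}$$
The squared standard error $\widehat{\mathrm{se}}^2$ is their sample variance divided by $n$.

In Step 1a we allow any rule whose final loss is within $O_p(n^{-\kappa})$ of the full-model minimum, for some $\kappa>0$ (Assumption 2). This includes:

- keeping all terms;
- best-subset selection or backward elimination by AIC or BIC;
- the Lasso $L_A(\beta)+\lambda\|\beta\|_1$ with $\lambda=O_p(n^{-\kappa})$.

## 3 Rates of Convergence

The population loss $L_z(\beta)=E_z(e^{\beta'X}-Y\beta'X)$ may be infinite for some $\beta$. It nevertheless has a unique minimizer $\beta_z$, and $\hat\beta_z$ converges to it in probability (Lemma A.1). The limiting prediction $h_z=\exp(\beta_z'X)$ always has the correct mean $\mu_z$.

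The minimizer can, however, lie on the boundary of the region where the loss is finite. It then need not satisfy the score equations
$$E(|X|h_z)<\infty,\qquad E_z\{X(Y-h_z)\}=0. \tag{3}$$
By convexity, any coefficient vector that solves these equations equals $\beta_z$. Let $\alpha_z=\sup\{q:E(h_z^q)<\infty\}\ge1$, and define
$$\rho_z=\begin{cases}1-1/\min(\alpha_z,2)&\text{if (3) holds},\\0&\text{otherwise.}\end{cases}$$

### 3.1 Inference and Theoretical Properties

**Theorem 3.1 (Exact rate of Poisson standardization).** *Assume simple randomization, nondegeneracy, finite moments of all orders, and a selection rule as in Section 2.3 (Assumptions 1 and 2).*

*(a) $\sqrt n(\hat\mu_z-\mu_z)$ is bounded in probability if and only if (3) holds and $E(h_z^2)<\infty$. If this is so in both arms, then $\sqrt n(\hat\theta-\theta)$ has a centered normal limit, whose variance is consistently estimated by $n\,\widehat{\mathrm{se}}^2$.*

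*(b) Let $0<\delta\le1/2$. Then $n^\delta(\hat\mu_z-\mu_z)$ tends to zero in probability if $\delta<\rho_z$, and is not bounded in probability if $\delta>\rho_z$.*

*(c) Suppose $\max(\rho_0,\rho_1)>0$. Then $\hat\theta$ is root-$n$ consistent if and only if both arm means are, and (b) holds for $\hat\theta-\theta$ with exponent $\min(\rho_0,\rho_1)$.*

Appendix A.3 contains the proof. It also shows that root-$n$ consistency of $\hat\mu_z$ forces $\mathbb P(\hat h_z-h_z)^2\to0$ in probability. Stability is therefore necessary for this estimator.

The necessity argument uses a special feature of the log link. Up to a factor and a root-$n$ term, the error of $\hat\mu_z$ equals the out-of-sample Poisson loss minus the in-sample loss. An accurate estimator must therefore produce nearly the same coefficients in two independent trials. Comparing trials of sizes $n,2n,4n,\dots$ then gives a polynomial rate for the coefficients, and the conditions follow from this.

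**Corollary 3.2 (Model-free covariate distributions).** *Fix a distribution of $X$ allowed by Assumption 1 and one of the rules listed in Section 2.3. The arm means are root-$n$ consistent for every outcome distribution allowed by Assumption 1 if and only if $E(e^{\beta'X})<\infty$ for all $\beta\in\mathbb R^d$. Otherwise their root-$n$ consistency fails for some binary outcome on which treatment has no effect.*

The proof is in Appendix A.4. For normal covariates, a list of main effects meets the condition. A list that contains a square or a product does not.

### 3.2 Two Examples

**Adjusting for a baseline count.** Each participant has a gamma frailty $\omega$ with mean 1 and shape $k$. Given $\omega$, the baseline count $V$ and the outcome are independent Poisson variables with means $\lambda\omega$ and $\mu_z\omega$. This is the standard negative binomial model. Take $X=(1,V)'$.

Equations (3) require the law of $V$, tilted by $e^{bV}$, to have mean $E_z(YV)/\mu_z=\lambda(k+1)/k$. Tilting multiplies the negative binomial parameter $p=\lambda/(\lambda+k)$ by $e^b$. The solution is therefore given by $(pe^b)^{-1}=1+k^2/\{\lambda(k+1)\}$. Since $E(e^{qbV})<\infty$ exactly when $pe^{qb}<1$,
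$$\rho_0=\rho_1=\min\left[\frac12,\ \frac{\log\{1+k^2/(\lambda(k+1))\}}{\log(1+k/\lambda)}\right].$$
Thus $\hat\theta$ is root-$n$ consistent if and only if $\lambda(1-k^2)<k^3$. For $\lambda=2$, the exponent is about $0.36$ when $k=1/2$ and $0.21$ when $k=1/4$.

**Offering a cubic term.** Let $V$ be standard normal and $X=(1,V,V^2,V^3)'$. A nonzero cubic coefficient makes the population loss infinite, so the law of $V$ weighted by $h_z$ is normal. Equations (3) require it to share its first three moments with the law of $V$ weighted by $Y$.

Hence $\rho_z=0$ whenever the latter law has nonzero skewness, for example when $Y$ is Poisson with mean $1+e^V$. With $X=(1,V)'$ the arm means are root-$n$ consistent. After the list is enlarged they have no polynomial rate, with or without selection.

## 4 Skewed Covariates

We now describe the estimated effect in a setting where both exponents vanish. Let $X=(U',V)'$, where $U$ is bounded and contains the intercept, and $V>0$. The two may be arbitrarily dependent. Let $w_z(U)$ be the population Poisson fit on $U$ alone, and suppose that
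$$D_z=E_z[V\{Y-w_z(U)\}]>0,\qquad z=0,1.$$
When $U\equiv1$, this says that $V$ and $Y$ are positively correlated in each arm.

Let $Q(t)$ be the $(1-e^{-t})$-quantile of $V$, and $\gamma(t)=tQ'(t)/Q(t)$. We assume that $\liminf_{t\to\infty}\gamma(t)>1$ and that $\gamma$ is regularly varying with index $1/r$, where $1<r\le\infty$ (Assumption 3). Two cases are of particular interest:

- A Weibull variable with shape $1/\gamma<1$ has $\gamma(t)\equiv\gamma$, so $r=\infty$.
- A log-normal variable with log-scale standard deviation $\sigma$ has $\gamma(t)\sim\sigma\sqrt{t/2}$ by Mills' ratio, so $r=2$.

### 4.1 Inference and Theoretical Properties

Let $a_n=Q(\log n)$, let $M_z$ be the largest value of $V$ in arm $z$, and put $\Delta_n=Q^{-1}(M_0)-Q^{-1}(M_1)$.

**Theorem 4.1 (Consistency and divergence with a skewed term).** *Let Assumptions 1–3 hold.*

*(a) If $r<\infty$, then*
$$\frac{\log|\hat\theta-\theta|}{\log a_n}=\frac{|\Delta_n|}{r}-1+o_p(1),\qquad \frac{\hat\theta-\theta}{\widehat{\mathrm{se}}}=\operatorname{sign}(\Delta_n)+o_p(1).$$
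*The law of $\hat\theta$ converges on $[-\infty,\infty]$ to the law with masses*
$$p_+=\frac{\pi_0}{\pi_0+\pi_1e^r}\ \text{ at }+\infty,\qquad p_-=\frac{\pi_1}{\pi_1+\pi_0e^r}\ \text{ at }-\infty,$$
*and the remaining mass at $\theta$. For any $c>1$, the rejection probability $P(|\hat\theta|>c\,\widehat{\mathrm{se}})$ tends to $0$ if $\theta=0$, and to $1-p_+-p_-$ if $\theta\ne0$.*

*(b) If $r=\infty$, then $\hat\theta$ is consistent. If also $U\equiv1$ and $\gamma(t)\to\gamma<\infty$, then*
$$a_n(\hat\theta-\theta)\ \to_d\ (\pi_1-B)\left(\frac{D_1}{B}+\frac{D_0}{1-B}\right),\qquad B=\frac{\sum_jZ_j\Gamma_j^{-\gamma}}{\sum_j\Gamma_j^{-\gamma}}.$$
*Here the $\Gamma_j$ form a unit-rate Poisson process on $(0,\infty)$ with independent Bernoulli$(\pi_1)$ marks $Z_j$.*

The proof is in Appendix A.5. The variable $B$ has the generalized arcsine law of Lamperti (1958).

For a log-normal term and 1:1 allocation, $p_++p_-=2/(1+e^2)$ and the limiting power is $\tanh1$. These numbers do not depend on the log-normal parameters, the strength of the association or the size of a nonzero effect. They apply to bounded outcomes too.

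To see the mechanism, note that any fixed positive coefficient of $V$ has infinite population loss. The fitted coefficient therefore tends to zero. The sample score equation must still hold, and the fit meets it by predicting an outcome of order $n/M_z$ for the participant with the largest $V$. The other arm may contain a slightly larger value of $V$. When $|\Delta_n|>r$, the prediction there is much larger than $n$.

*Table 1: Behavior of $\hat\theta$ for $X=(1,V)'$, with $V$ and $Y$ positively correlated in each arm and 1:1 allocation, under Assumptions 1 and 2.*

| Distribution of $V$ | Behavior | Result |
|---|---|---|
| Bounded or normal | Root-$n$, normal limit | Theorem 3.1(a) |
| Baseline count of Section 3.2 | Rate exponent in $(0,1/2]$ | Theorem 3.1(c) |
| Weibull, shape $1/\gamma<1$ | Rate $(\log n)^{-\gamma}$ | Theorem 4.1(b) |
| Log-normal | Diverges with limiting probability $0.238$ | Theorem 4.1(a) |

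### 4.2 Cross-Fitting

Split the participants, independently of the data, into a fixed number $K\ge2$ of folds of size $n/K+O(1)$. The cross-fitted estimator $\hat\theta_{CF}$ averages (2), with $\hat h_z$ fitted outside each participant's fold and $\hat\pi_z$ computed within it. Put $t_i=Q^{-1}(V_i)$ and
$$G_n=\max_{k,z}\Big(\max_{i\in\text{fold }k}t_i-\max_{i\in A_z\setminus\text{fold }k}t_i\Big).$$

**Theorem 4.2 (Divergence under cross-fitting).** *Let Assumptions 1–3 hold with $r<\infty$. Then $G_n\ge|\Delta_n|$ and*
$$\frac{\log|\hat\theta_{CF}-\theta|}{\log a_n}=\frac{G_n}{r}-1+o_p(1).$$
*The limiting probability that $|\hat\theta_{CF}|$ diverges is strictly greater than $p_++p_-$.*

The proof is also in Appendix A.5.

## 5 Restoring Validity: Capping the Predictions

By Jensen's inequality, a true regression function cannot have a larger fourth moment than the outcome. This suggests a check that uses the covariates of both arms. After Step 1b, define
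$$\hat c_z=\sup\big\{c>0:\ \mathbb P\min(\hat h_z,c)^4\le2\,\mathbb P_zY^4\big\},$$
which may be infinite. Cap the predictions at $\hat c_z$ and recenter them to restore (1):
$$\tilde h_z=\min(\hat h_z,\hat c_z)+\mathbb P_z\{Y-\min(\hat h_z,\hat c_z)\}.$$
Compute $\tilde\theta$ and $\widetilde{\mathrm{se}}$ from (2), with $\tilde h_z$ in place of $\hat h_z$.

**Theorem 5.1 (Validity of capped standardization).** *Under Assumptions 1 and 2, $\sqrt n(\tilde\theta-\theta)$ has a centered normal limit, whose variance is consistently estimated by $n\,\widetilde{\mathrm{se}}^2$. If (3) holds and $E(h_z^4)<2E_z(Y^4)$ in both arms, then $P(\tilde\theta=\hat\theta)\to1$. This is the case when both working models are correct.*

Appendix A.6 gives the proof. Whenever the limiting variance is positive, Wald intervals based on $\tilde\theta$ have their nominal coverage in large samples.

## 6 Discussion

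Prediction unbiasedness controls the predictions in the arm used for fitting. For Poisson regression it gives too little control over the other arm, even when all moments are finite and the coefficients converge. The selection rules studied here cannot remove the difficulty, because the extreme predictions improve the likelihood.

Two safeguards can be pre-specified. One is to offer only terms with an everywhere finite moment generating function, such as bounded transformations of the covariates. The other is the cap of Section 5.

The results have limits. They concern arm-specific fits and a fixed list of terms, and do not cover forward selection or models with slopes shared between arms. When $\rho_0=\rho_1=0$, we have excluded cancellation between the two arm errors only in the cases of Theorem 4.1 that give a limit law. Finally, the expansions in Section 4 are on a logarithmic scale and we have run no simulations. Their constants should not be read as approximations for a trial of a given size.

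## Appendix A: Theoretical Derivations

### A.1 Assumptions

We write "w.h.p." for "with probability tending to one".

**Assumption 1 (Randomization, moments and nondegeneracy).** $Z$ is independent of $X$ and $0<\pi_1<1$. The variables $|X|$ and $Y\ge0$ have finite moments of every order. The matrix $E(XX')$ is nonsingular, and $E_z(Y\mid X)>0$ almost surely for $z=0,1$.

**Assumption 2 (Fitting rule).** On a sample $A$ of size $m$ from one arm, the rule returns $\hat\beta_A$ using only that sample. Its predictions $\hat h_A$ satisfy $\mathbb P_A\hat h_A=\mathbb P_AY$ w.h.p. For some $\kappa>0$,
$$L_A(\hat\beta_A)\le\inf L_A+O_p(m^{-\kappa}).$$

**Assumption 3 (One skewed term).** $X=(U',V)'$ with $U$ bounded, and $D_0,D_1>0$. The function $Q$ is positive, strictly increasing and continuously differentiable on $(0,\infty)$. The function $\gamma(t)=tQ'(t)/Q(t)$ is regularly varying at infinity with index $1/r\in[0,1)$, and $\liminf_{t\to\infty}\gamma(t)>1$.

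Assumption 1 gives $\max_{i\le n}|X_i|=O_p(n^\epsilon)$ for every $\epsilon>0$. Consequently, for any $\nu>0$,
$$u_n=O_p(n^{-\nu})\quad\Longrightarrow\quad\max_{i\le n}|e^{u_n'X_i}-1|\to_p0. \tag{A.1}$$

### A.2 Preliminary lemmas

**Lemma A.1.** *Under Assumption 1, $L_z$ has a unique minimizer $\beta_z$, and $E(h_z)=\mu_z$. Let $A$ be a sample of size $m\to\infty$ from arm $z$. Then w.h.p. $L_A$ has compact level sets and a unique minimizer $\check\beta_A$, and $\check\beta_A\to_p\beta_z$. For some $c>0$, w.h.p., $\nabla^2L_A\succeq2cI$ on $\{|\beta-\beta_z|\le2\}$ and*
$$L_A(\beta)-\min L_A\ge c\min(|\beta-\check\beta_A|^2,1)\quad\text{for all }\beta. \tag{A.2}$$
*Under Assumption 2, therefore, $\hat\beta_A-\check\beta_A=O_p(m^{-\kappa/2})$.*

*Proof.* The loss $\ell_\beta=e^{\beta'X}-Y\beta'X$ is bounded below by the integrable variable $Y-Y\log Y$. By Fatou's lemma, $L_z$ is lower semicontinuous. It is finite at zero and strictly convex where finite. For $u\ne0$ we have $\ell_{su}\to\infty$ as $s\to\infty$ on the event $\{Y>0,\,u'X\ne0\}$, which has positive probability. Thus $L_z$ tends to infinity along every ray from zero, and so has compact level sets and a unique minimizer. Varying the intercept gives $E(h_z)=\mu_z$.

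Consistency follows by Wald's classical argument. For each $\beta$ on the sphere $|\beta-\beta_z|=\epsilon$, monotone convergence gives a neighborhood $O$ with $E_z\inf_{b\in O}\ell_b>L_z(\beta_z)$. A finite cover and the law of large numbers show that w.h.p. $L_A$ exceeds $L_A(\beta_z)$ on the whole sphere. By convexity its level sets are compact and its minimizers lie inside the sphere.

On a ball $|\beta|\le R$ the Hessian dominates $\mathbb P_A(XX'e^{-R|X|})$, which has a positive definite limit. This gives uniqueness and, with convexity, (A.2). ∎

The rules of Section 2.3 satisfy Assumption 2. Compact level sets ensure that all submodel fits exist. Best-subset selection and backward elimination end with a criterion no larger than that of the full model, so their excess loss is $O(\log m/m)$. The Lasso has excess loss at most $\lambda\|\check\beta_A\|_1$, and refitting can only reduce it.

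We use the following inequality (Montgomery-Smith, 1993; de la Peña and Giné, 1999, Theorem 1.1.5). For partial sums $S_j$ of arbitrary i.i.d. real variables,
$$P\Big(\max_{j\le k}|S_j|>t\Big)\le9\,P(|S_k|>t/30). \tag{A.3}$$

**Lemma A.2.** *Let $g\ge0$ be a fixed function of $X$, and let $0<\delta\le1/2$. If $(\mathbb P_0-\mathbb P_1)g=O_p(n^{-\delta})$, then $P(g>t)=O(t^{-1/(1-\delta)})$. If $\delta=1/2$, then also $E(g^2)<\infty$.*

*Proof.* Replace the control covariates by independent copies $X_i^*$ and subtract. The i.i.d. symmetric variables $\xi_i=(1-Z_i)\{g(X_i)-g(X_i^*)\}$ then have $S_n=O_p(n^{1-\delta})$.

By (A.3), $\max_{i\le n}|\xi_i|=O_p(n^{1-\delta})$. For some $R$ we thus have $\{1-P(|\xi|>Rn^{1-\delta})\}^n\ge1/2$ for all large $n$. Hence $P(|\xi|>Rn^{1-\delta})=O(1/n)$. The tail bound follows from
$$P(|\xi|>t)\ge(\pi_0/2)\,P\{g>t+\operatorname{median}(g)\}.$$

Now let $\delta=1/2$. By symmetry,
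$$P(S_n\ge x\sqrt n)\ge\tfrac12P\Big\{\sum_i\xi_i1(|\xi_i|\le R)\ge x\sqrt n\Big\}.$$
If $E(\xi^2)=\infty$, the right side tends to $1/4$ as $n\to\infty$ and then $R\to\infty$, for every $x$. This contradicts $S_n=O_p(\sqrt n)$. So $\xi$, and hence $g$, is square-integrable. ∎

### A.3 Theorem 3.1: Exact rate

**Step 1: Expansion when $\rho_z>0$.** Take $1<q<\min(\alpha_z,2)$. By Hölder's inequality, the product of $h_z$ with any monomial in $X$ has a finite $q$th moment. By the Marcinkiewicz–Zygmund law, its averages over an arm or over the trial are within $o_p(n^{-(1-1/q)})$ of its expectation.

By (3), $\nabla L_{A_z}(\beta_z)=O_p(n^{-(1-1/q)})$. Lemma A.1 now gives
$$u:=\hat\beta_z-\beta_z=O_p(n^{-\nu}),\qquad\nu=\min(\rho_z,\kappa)/2.$$
Expand $e^{u'X}$ to order $J$ and bound the remainder using (A.1):
$$(\mathbb P-\mathbb P_z)(\hat h_z-h_z)=\sum_{j=1}^{J-1}\frac{(\mathbb P-\mathbb P_z)\{h_z(u'X)^j\}}{j!}+O_p(|u|^J)=O_p\big(n^{-\nu-(1-1/q)}+n^{-J\nu}\big).$$
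Choose $q$ near $\min(\alpha_z,2)$ and $J$ large. By (1), for some $\epsilon>0$,
$$\hat\mu_z=\mathbb P_zY+(\mathbb P-\mathbb P_z)h_z+O_p(n^{-\rho_z-\epsilon}). \tag{A.4}$$
This proves the first half of (b).

If also $E(h_z^2)<\infty$, then (A.4) and $E_z(Y-h_z)=0$ show that $\hat\mu_z$ has influence function
$$\frac{1(Z=z)}{\pi_z}(Y-h_z)+h_z-\mu_z.$$
By (A.1), $\mathbb P(\hat h_z-h_z)^2\to_p0$, so the variance estimator is consistent. This proves sufficiency and the second assertion of (a).

**Step 2: A rate for the mean forces a rate for the coefficients.** By symmetry take $z=1$, and write $A=A_1$. Suppose $\hat\mu_1-\mu_1=O_p(n^{-\delta})$ with $0<\delta\le1/2$. By (1), $\hat\mu_1=\hat\pi_1\mathbb P_1Y+\hat\pi_0\mathbb P_0\hat h_A$. Therefore
$$\sum_{i\in A_0}\{\hat h_A(X_i)-\mu_1\}=O_p(n^{1-\delta}). \tag{A.5}$$

Let $A^*$ be the treated arm of an independent trial of size $n$ or $2n$. Condition on the data in $A$ and on all assignments. The variables $\hat h_A(X_i)-\mu_1$, for $i\in A_0\cup A^*$, are then i.i.d. For a fixed integer $J$, w.h.p. $A^*$ splits into at most $J$ blocks of size at most $|A_0|$. Apply (A.3) to each block, take expectations and use (A.5). This gives
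$$\mathbb P_{A^*}\hat h_A=\mu_1+O_p(n^{-\delta}).$$
Since $\hat\beta_A=O_p(1)$, it follows from (1) that
$$L_{A^*}(\hat\beta_A)-L_A(\hat\beta_A)=\mathbb P_{A^*}\hat h_A-\mathbb P_AY-\hat\beta_A'(\mathbb P_{A^*}-\mathbb P_A)(YX)=O_p(n^{-\delta}).$$
The same holds with $A$ and $A^*$ exchanged. Add the two relations and use Assumption 2:
$$\{L_{A^*}(\hat\beta_A)-\min L_{A^*}\}+\{L_A(\hat\beta_{A^*})-\min L_A\}=O_p(n^{-\min(\delta,\kappa)}).$$
Both terms on the left are nonnegative. With $\nu=\min(\delta,\kappa)/3$, Lemma A.1 yields
$$P(|\hat\beta_A-\hat\beta_{A^*}|>n^{-\nu})\to0. \tag{A.6}$$

Apply (A.6) to two trials of size $n$. By Fubini's theorem there are constants $b_n$ with $P(|\hat\beta_A-b_n|>n^{-\nu})\to0$. Consistency gives $b_n\to\beta_1$. Applying (A.6) to sizes $n$ and $2n$ gives $|b_n-b_{2n}|\le3n^{-\nu}$ for all large $n$. Hence
$$|b_n-\beta_1|\le3\sum_{j\ge0}(2^jn)^{-\nu},$$
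and $\hat\beta_A-\beta_1=O_p(n^{-\nu})$. The same rate holds for $\check\beta_A$.

**Step 3: Necessity.** Apply (A.3) conditionally to (A.5). This gives $\max_{i\in A_0}\hat h_A(X_i)=O_p(n^{1-\delta})$. By Step 2 and (A.1), the same bound holds for $\max_{i\le n}(1-Z_i)h_1(X_i)$. As in Lemma A.2,
$$P(h_1>t)=O(t^{-1/(1-\delta)}).$$
Thus $\alpha_1\ge1/(1-\delta)>1$, and $E(|X|h_1)<\infty$ by Hölder's inequality.

The full-model fit satisfies $\mathbb P_A\{X(Y-e^{\check\beta_A'X})\}=0$. By Step 2, (A.1) and the law of large numbers, the left side converges to $E_1\{X(Y-h_1)\}$. Hence (3) holds and $\rho_1\ge\delta$, which completes (b).

If $\delta=1/2$, then $\rho_1=1/2$, and (A.4) gives $(\mathbb P_0-\mathbb P_1)h_1=O_p(n^{-1/2})$. Lemma A.2 gives $E(h_1^2)<\infty$, which completes (a).

**Step 4: The difference.** The upper bounds in (c) follow from (a) and (b). So does the whole claim when $\rho_0\ne\rho_1$. If $\rho_0=\rho_1=\rho>0$, then (A.4) gives, for some $\epsilon>0$,
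$$\hat\theta-\theta=(\mathbb P_0-\mathbb P_1)g+O_p(n^{-1/2}+n^{-\rho-\epsilon}),\qquad g=\pi_0h_1+\pi_1h_0.$$
The function $g$ dominates a positive multiple of each $h_z$. If $\rho<1/2$, Lemma A.2 excludes every exponent slightly above $\rho$, and hence every larger one. If $\rho=1/2$, it shows that root-$n$ consistency forces both $h_z$ to be square-integrable. ∎

### A.4 Corollary 3.2: Model-free covariate distributions

Let $\mathcal D=\{\beta:E(e^{\beta'X})<\infty\}$, a convex set containing zero. If $\mathcal D=\mathbb R^d$, then $L_z$ is differentiable, (3) holds and $h_z$ has all moments. Theorem 3.1(a) applies.

For the converse, let $\mathcal K$ be the convex cone of vectors $E\{Xm(X)\}$ with $m$ bounded and positive. We claim that $v=E(Xf)$ is interior to $\mathcal K$ whenever $f>0$ and $E(|X|f)<\infty$. Otherwise, separation gives $a\ne0$ with $a'v\le0\le a'k$ for all $k\in\mathcal K$. The second inequality forces $a'X\ge0$ almost surely. The first then forces $a'X=0$, contrary to Assumption 1.

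Suppose $\mathcal D$ is not a cone. Then $s=\sup\{t:t\beta\in\mathcal D\}\in(0,\infty)$ for some $\beta$. The function $f=\exp(3s\beta'X/4)$ has finite moments of orders below $4/3$ and an infinite second moment. Choose a bounded positive $m$ with $E(Xm)=E(Xf)$. An outcome with regression function $m$ satisfies (3) with $h_z=f$, so the criterion fails.

Suppose instead that $\mathcal D$ is a cone other than $\mathbb R^d$. Then some $w\ne0$ has $w'\beta\le0$ on $\mathcal D$. For small $\epsilon>0$, choose $m$ with $E(Xm)=E(X)+\epsilon w$. On $\mathcal D$,
$$L_z(\beta)=E(e^{\beta'X}-\beta'X)-\epsilon w'\beta\ge1=L_z(0).$$
Hence $\beta_z=0$, and (3) fails because $E_z\{X(Y-1)\}=\epsilon w$.

Multiplying $m$ by a positive constant only shifts the intercept. In either case we may therefore take $m\le1$ and let $Y$ be Bernoulli with mean $m(X)$ in both arms. ∎

### A.5 Theorems 4.1 and 4.2: A skewed term

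Put $N=\log n$. The $t_i=Q^{-1}(V_i)$ are standard exponential, and $\Gamma_i=ne^{-t_i}$ is uniform on $(0,n)$. The points $(\Gamma_i,Z_i)$ converge to the marked Poisson process in Theorem 4.1. Let $I=\{i:t_i>N/2\}$.

Fix $\gamma_0$ with $1<\gamma_0<\liminf\gamma(t)$. For some $t_0$,
$$Q(s)/Q(t)\le(s/t)^{\gamma_0}\qquad(t_0\le s\le t). \tag{A.7}$$
The uniform convergence theorem and Karamata's theorem (Bingham et al., 1987, Section 1.5) give
$$\log\frac{Q(N+s)}{Q(N+s')}=(s-s')\frac{\gamma(N)}N\{1+o(1)\},\qquad\frac{\gamma(N)}{\log a_n}\to\frac1r, \tag{A.8}$$
uniformly for bounded $s,s'$. Also $\gamma(N)=o(N)$ and $a_n=n^{o(1)}$.

By (A.7), $E(e^{bV})=\infty$ for $b>0$. If the coefficient of $V$ is $b\le0$, convexity shows that the population loss exceeds that of $w_z(U)$ by at least $-bD_z\ge0$. Hence $h_z=w_z(U)$, which is bounded away from zero and infinity.

**Lemma A.3.** *Let $A$ consist of the arm-$z$ participants in a fixed set of at least $n/3$ indices. Let $\hat h$ be fitted on $A$, and put $t_A=\max_{i\in A}t_i$. There are $\epsilon>0$ and a random $H$, with $\log H=\log(n/a_n)+O_p(1)$, such that the following hold.*

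*(i) For each $R$, uniformly over all $i$ with $\Gamma_i\le R$,*
$$\hat h(X_i)=H\,w_z(U_i)\exp\big[\gamma(N)(t_i-t_A)\{1+o_p(1)\}+o_p(1)\big].$$

*(ii) $H^{-1}\sum_{i\in I,\,\Gamma_i>R}\hat h(X_i)\to_p0$ as $n\to\infty$ and then $R\to\infty$.*

*(iii) $\sum_{i\in A\cap I}\hat h(X_i)=|A|\,D_z\,a_n^{-1}\{1+o_p(1)\}$.*

*(iv) $\max_{i\notin I}\hat h(X_i)=O_p(n^{1/2-\epsilon})$. For any fixed index set $F$ of size of order $n$, with treated fraction $\hat\pi_F$,*
$$n^{-1}\sum_{i\in F\setminus I}(\hat\pi_F-Z_i)\hat h(X_i)=O_p(n^{-\epsilon}).$$

*Proof.* The second claim of (iv) follows from the first. Write the summand using $\hat h=\int_0^\infty1(\hat h>s)\,ds$. Each set $\{\hat h>s,\ V\le Q(N/2)\}$ is an intersection of two half-spaces. Such sets $S$ form a Vapnik–Chervonenkis class, so $\sum_{i\in F}(\hat\pi_F-Z_i)1_S(X_i)=O_p(\sqrt n)$ uniformly in $S$. Now integrate up to $\max_{i\notin I}\hat h(X_i)$.

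For the other claims, Lemma A.1 and (A.1) allow us to assume that $\hat h$ is the full-model fit. Write $\hat h=\hat w(U)e^{\hat bV}$, where $\hat b\to_p0$ and $\hat w/w_z\to_p1$ uniformly. Put $M=Q(t_A)$, $\ell=\hat bM$ and $H=e^\ell$. The score equation for $V$ reads
$$\mathbb P_A\{V\hat w\,(e^{\hat bV}-1)\}=\mathbb P_A\{V(Y-\hat w)\}\to_pD_z. \tag{A.9}$$
Thus $\hat b>0$ w.h.p. Prediction unbiasedness gives $H=O_p(n)$. Since $t_A=N+O_p(1)$, we have $\ell/t_A\le1+o_p(1)$.

*Participants outside $I$.* Fix $\zeta\in(2^{1-\gamma_0},1)$. By (A.7), w.h.p.,
$$\hat bQ(t)\le\ell\,(t/t_A)^{\gamma_0}\le\zeta t\qquad(t_0\le t\le N/2).$$
Hence $e^{\hat bV_i}\le2e^{\zeta t_i}\le2n^{\zeta/2}$ for all $i\notin I$, which proves (iv).

The variable $V_ie^{\zeta t_i}$ is integrable by Hölder's inequality. For any $\eta>0$, the contribution of $i\notin I$ to the left side of (A.9) is w.h.p. at most a constant times
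$$\mathbb P_A\{V\min(e^{\eta V}-1,\ 2e^{\zeta t})\}.$$
The expectation of this bound tends to zero with $\eta$. Since also $|A|^{-1}\sum_{i\in A\cap I}V_i\to_p0$, we obtain
$$|A|^{-1}\sum_{i\in A\cap I}V_i\hat h(X_i)\to_pD_z. \tag{A.10}$$

*The fitted slope.* Fix $\zeta'<1$. On the event $\ell/t_A\le\zeta'$, (A.7) bounds the left side of (A.10) by a constant times $|A|^{-1}\sum_{i\in A\cap I}V_ie^{\zeta't_i}$. This tends to zero in probability, so the event has vanishing probability. Hence $\ell/N\to_p1$. Claim (i) follows from (A.8), because $\hat b(V_i-M)=\ell(V_i/M-1)$.

*Participants in $I$.* By convexity, $s^{\gamma_0}\le1-\gamma_1(1-s)$ on $[0.4,1]$, where $\gamma_1=(1-0.4^{\gamma_0})/0.6>1$. Fix $\gamma_2\in(1,\gamma_1)$ and put $\Gamma_A=ne^{-t_A}=O_p(1)$. By (A.7), w.h.p. every $i\in I$ with $t_i\le t_A$ satisfies
$$e^{\hat b(V_i-M)}\le e^{-\gamma_2(t_A-t_i)}=(\Gamma_A/\Gamma_i)^{\gamma_2}.$$
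Claim (ii) follows from $E\sum_i\Gamma_i^{-\gamma_2}1(\Gamma_i>R)\le R^{1-\gamma_2}/(\gamma_2-1)$.

Finally, let $S=\sum_{i\in A\cap I}\hat h(X_i)$. The participant with $V_i=M$ contributes at least a constant times $H$. Only $O_p(1)$ participants have $\Gamma_i\le R$, and those in $A$ each contribute at most a constant times $H$. With (ii), this gives $\log(S/H)=O_p(1)$. These participants have $V_i/a_n\to_p1$ by (A.8), and all members of $A$ have $V_i\le M$. So (ii) also gives
$$\sum_{i\in A\cap I}V_i\hat h(X_i)=a_nS\{1+o_p(1)\}.$$
Now (A.10) yields (iii) and the order of $H$. ∎

**Proof of Theorem 4.1.** The value (2) equals $Z_iY_i/\hat\pi_1-(1-Z_i)Y_i/\hat\pi_0+W_i$, where
$$W_i=(\hat\pi_1-Z_i)\left\{\frac{\hat h_1(X_i)}{\hat\pi_1}+\frac{\hat h_0(X_i)}{\hat\pi_0}\right\}.$$
By (iv), for some $\epsilon>0$,
$$\hat\theta-\theta=n^{-1}\sum_{i\in I}W_i+O_p(n^{-\epsilon}),\qquad n^{-2}\sum_{i\notin I}W_i^2=O_p(n^{-2\epsilon}). \tag{A.11}$$

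(a) Here $\gamma(N)\to\infty$. Let $j$ be the participant with the largest $V$. The gap between the two largest $t_i$ is standard exponential. By (i) and (ii), participant $j$ accounts for a fraction $1-o_p(1)$ of $\sum_{i\in I}\hat h_z(X_i)$, for both $z$. By (i) and (A.8),
$$\frac{\log\{\hat h_z(X_j)/n\}}{\log a_n}=\frac{t_j-t_{A_z}}r-1+o_p(1).$$
One of the two gaps $t_j-t_{A_z}$ is zero and the other is $|\Delta_n|$. Since $a_n=n^{o(1)}$, the remainders in (A.11) are negligible, as are the outcome terms in the sample variance. Thus
$$\hat\theta-\theta=\frac{W_j}{n}\{1+o_p(1)\},\qquad\widehat{\mathrm{se}}=\frac{|W_j|}{n}\{1+o_p(1)\}.$$
The sign of $W_j$ is that of $\Delta_n$, which proves both expansions.

The variables $\Gamma_{A_z}$ converge to independent exponentials with rates $\pi_z$. Hence
$$P(\Delta_n>s)\to\frac{\pi_0}{\pi_0+\pi_1e^s}.$$
This continuous limit gives the stated law of $\hat\theta$. For the test, write $\hat\theta/\widehat{\mathrm{se}}=\theta/\widehat{\mathrm{se}}+\operatorname{sign}(\Delta_n)+o_p(1)$. The standard error tends to zero when $|\Delta_n|$ stays below $r$, and to infinity when it stays above $r$.

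(b) By (i), (ii) and (A.8),
$$n^{-1}\sum_{i\in I}\hat h_z(X_i)\le a_n^{-1}\exp\{O_p(\gamma(N))\}\to_p0,$$
so (A.11) gives consistency.

If $U\equiv1$ and $\gamma(t)\to\gamma$, then (i) makes both sets of predictions asymptotically proportional to $\Gamma_i^{-\gamma}$ on $\{\Gamma_i\le R\}$. With (ii), the treated shares of $\sum_{i\in I}\hat h_1(X_i)$ and $\sum_{i\in I}\hat h_0(X_i)$ converge jointly to the same variable $B$. By (iii), these two sums, multiplied by $a_n/n$, converge jointly with the shares to $\pi_1D_1/B$ and $\pi_0D_0/(1-B)$. Substitute in (A.11). ∎

**Proof of Theorem 4.2.** Let $g_{kz}$ be the gaps whose maximum is $G_n$. The fold containing the largest $V$ shows that $G_n\ge|\Delta_n|$.

Apply Lemma A.3 to each of the $2K$ training samples. By (iv), the first relation in (A.11) holds for $\hat\theta_{CF}$, with the fold-specific versions of $W_i$. By (i) and (ii), the pair $(k,z)$ contributes $O_p(a_n^{-1})$ when $g_{kz}<0$. When $g_{kz}>0$, its contribution is dominated by the participant with the largest $V$ in fold $k$, and has magnitude $a_n^{g_{kz}/r-1+o_p(1)}$.

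The maxima of $t_i-N$ in the $2K$ fold-by-arm cells converge to independent shifted Gumbel variables. Each $g_{kz}$ is a difference of two such maxima, and distinct pairs $(k,z)$ use distinct ordered pairs of cells. The limiting gaps are therefore almost surely nonzero and distinct. The largest is positive, so its contribution dominates, and the expansion follows.

For strictness, consider the event that both arm maxima lie in one fold, differ by less than $r$, and exceed the maxima of all other cells by more than $r$. It has positive limiting probability, and on it $|\Delta_n|<r<G_n$. ∎

### A.6 Theorem 5.1: Capped standardization

Fix an arm $z$. Put
$$m_4=2E_z(Y^4),\qquad\psi(c)=E\min(h_z,c)^4,\qquad c^*=\sup\{c:\psi(c)\le m_4\}.$$
Let $f=\min(h_z,c^*)$ and $\hat f=\min(\hat h_z,\hat c_z)$. Then $E(f^4)\le m_4$, and $\mathbb P\hat f^4\le m_4+1$ w.h.p.

**Convergence of the capped predictions.** Since $\hat\beta_z\to_p\beta_z$, we have $\mathbb P\min(\hat h_z,c)^4\to_p\psi(c)$ for each finite $c$. The function $\psi$ is continuous, strictly increasing up to $s=\operatorname{ess\,sup}h_z$, and constant thereafter. If $c^*<\infty$, this gives $\hat c_z\to_pc^*$. If $c^*=\infty$, it gives $\min(\hat c_z,s)\to_ps$.

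In both cases $\hat f$ converges to $f$ in measure, under both the population and the empirical law of $X$. The fourth-moment bounds give $\mathbb P(\hat f-f)^2\to_p0$.

**The empirical process term.** Let $\mathbb Gg=n^{-1/2}\sum_i(Z_i-\pi_1)g(X_i)$. We show that $\mathbb G(\hat f-f)\to_p0$.

For fixed $R$, the functions $\min(e^{\beta'x},c)$ with $c\le R$ form a bounded Vapnik–Chervonenkis subgraph class. Asymptotic equicontinuity gives
$$\mathbb G\{\min(\hat f,R)-\min(f,R)\}\to_p0.$$

For the part above $R$, condition on the covariates. The process $\mathbb G$ is sub-Gaussian for the empirical $L_2$ metric, and half-spaces $S$ have polynomial covering numbers. Dudley's entropy bound (van der Vaart and Wellner, 1996, Corollary 2.2.8 and Theorem 2.6.4) gives
$$E\sup_{\mathbb P1_S\le u}|\mathbb G1_S|\le C\sqrt{u\log(e/u)},\qquad0<u\le1,$$
where $C$ depends only on $d$. Summing over $u=2^{-j}$ shows that
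$$\Xi_n:=\sup_{S:\,\mathbb P1_S>0}\frac{|\mathbb G1_S|}{(\mathbb P1_S)^{1/3}}=O_p(1).$$
Each set $\{\hat f>t\}$ is a half-space or is trivial. Markov's inequality therefore gives, w.h.p.,
$$|\mathbb G(\hat f-R)_+|\le\Xi_n\int_R^\infty\Big(\frac{m_4+1}{t^4}\Big)^{1/3}dt=3\,\Xi_n\Big(\frac{m_4+1}R\Big)^{1/3}.$$
The variance of $\mathbb G(f-R)_+$ also tends to zero as $R\to\infty$. Hence $\mathbb G(\hat f-f)\to_p0$.

**Conclusion.** The two preceding steps give $(\mathbb P-\mathbb P_z)(\hat f-f)=o_p(n^{-1/2})$. Consequently,
$$\mathbb P\tilde h_z=\mathbb P_zY+(\mathbb P-\mathbb P_z)f+o_p(n^{-1/2}).$$
This estimator has the influence function of Appendix A.3, with $f+\mu_z-E(f)$ in place of $h_z$. The predictions $\tilde h_z$ converge to that function in empirical $L_2$. Asymptotic normality and variance consistency follow.

If (3) holds and $E(h_z^4)<m_4$, then Step 1 of Appendix A.3 and (A.1) give $\mathbb P\hat h_z^4\to_pE(h_z^4)$. Thus $\hat c_z=\infty$ w.h.p., and (1) gives $\tilde h_z=\hat h_z$. A correct model satisfies (3), and has $E(h_z^4)\le E_z(Y^4)<m_4$ by Jensen's inequality. ∎
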